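# The Price of Sincere Approval Votes in Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crowdsourcing platforms let workers approve several alternatives so that partial knowledge is not wasted. We determine how much of that knowledge such ballots can deliver. Workers have arbitrary private information about a question with $D$ alternatives, and each sincerely approves at most $K$ of them. If the alternatives are separated by squared Hellinger distance $\Delta$, an oracle that sees all private information needs about $1/\Delta$ workers. We prove that, with $R$ rounds of voting, the minimax number of ballots is $\Delta^{-1}\big[D/K+\min\{D^2,1/\Delta\}^{1/(3^R-1)}\big]$ up to logarithmic factors. This holds for every $K$ when $R\ge3$, and for every $R$ when $K$ is proportional to $D$. With many alternatives and no limit on ballot size, one, two and three rounds therefore raise the oracle's budget to the powers $3/2$, $9/8$ and $27/26$. The upper bound is attained by an iterative algorithm that needs no model of the crowd and uses each worker once. The lower bound holds even when the crowd is completely known.

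**Keywords:** crowdsourcing; approval voting; minimax budget; adaptivity

## 1. Introduction

A crowd worker who cannot answer a labeling question often knows something about it. Shown a photograph of an animal, the worker may rule out most species and lean slightly toward one of the rest. A single-choice form discards most of this information. Approval voting, in which several alternatives may be ticked, was brought into crowdsourcing to recover it [1,2].

Kim, Lee and Jung [1] proposed an iterative algorithm for aggregating top-$K$ votes over $D$ alternatives. Their model treats all wrong alternatives as equally attractive. It also postulates that a worker supplies the same amount of information for every pair $(D,K)$. These assumptions set aside the question that motivates the interface: how much of what the workers know can be obtained from their ballots, and how large must $K$ be?

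In this paper, we answer that question with no restriction on the form of the workers' information. Workers hold Bayesian beliefs and vote sincerely, that is, they tick the alternatives they find most plausible. The benchmark is an oracle that knows the statistical model and sees everything the workers see. It needs about $1/\Delta$ workers, where $\Delta$ is the quality of the crowd. Let $l^*$ be the number of ballots needed in the worst case with $R$ rounds and at most $K$ ticks per ballot. When $R\ge3$, or when $K$ is proportional to $D$, we prove that

$$
l^*=\tilde\Theta\Big(\frac{\Phi}{\Delta}\Big),\qquad 
\Phi=\frac DK+\min\Big\{D^2,\frac1\Delta\Big\}^{1/(3^R-1)}, \tag{1}
$$

where $\tilde\Theta$ hides powers of $\log(D/\Delta)$.

The first term of $\Phi$ is the expected cost of a short message. The second term is our main finding. It is a cost of sincerity, and it remains when workers may tick as many alternatives as they like. For some crowds, a single approval vote needs polynomially more workers than a vote by full rankings. On the other hand, $O(\log\log D)$ rounds of long ballots match the oracle up to logarithms for every crowd, without estimating any reliability or confusion matrix.

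Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm, and Section 5 proves both bounds. Section 6 discusses examples and Section 7 concludes. Technical proofs are in Appendix A.

## 2. Related Work

Most of the theory of label aggregation uses the model of Dawid and Skene [3], in which the law of a response is given in advance. For binary tasks, Karger, Oh and Shah [4] found the optimal order of the budget and showed that adaptivity improves it by at most a constant factor. Khetan and Oh [5] showed that adaptivity can help by moving votes from easy tasks to hard ones. Here adaptivity helps within a single task.

For approval ballots, Shah, Zhou and Peres [2] designed payments that elicit the alternatives with sufficiently high belief, and left aggregation for future work. The studies [6–9] analyze aggregation or the choice of $K$ under specified distributions of rankings or ballots. In common-value elections, Ahn and Oliveros [10] proved that approval voting aggregates information in the limit whenever some scoring rule does.

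The closest earlier question is that of Chierichetti and Kleinberg [11], who compared voting with direct observation of private signals. They showed that plurality voting can lose a factor of order $D^3$. Their voters use strategies designed for a known signal model, and the aggregation rule is fixed. We require sincere ballots and allow any aggregation rule.

The closest quantitative results concern testing from quantized samples. For two known hypotheses, one-bit messages lose only a factor $O(\log(1/\Delta))$ [12,13], and sequential interaction gains at most a constant [14]. For $D$ known hypotheses, tournaments of such tests use $\tilde O(D/\Delta)$ messages adaptively and $\tilde O(D^2/\Delta)$ in one round [13]. The accompanying lower bounds depend on the message being short, and do not apply to $D$-bit ballots. Trade-offs in the number of rounds, with exponent $1/(2^R-1)$, are known for parallel comparisons [15] and private hypothesis selection [16]. To our knowledge, neither the second term of (1) nor a matching protocol for unknown crowds was previously known.

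Several of our tools are borrowed. Random approval thresholds appear in [17], thresholds on geometric scales in [12,13], and smoothed log-likelihoods in [16]. We use betting tests as in [18], and random pivots as in classical selection algorithms. Lemma 4 is a standard inequality, used for distributed estimation in [19]. The $D/K$ part of the lower bound is the hide-and-seek argument of Shamir [20]. Iterated cube-root rates also occur in multistage estimation [21].

## 3. Setup

### 3.1. Problem Definition

We consider one task with alternatives $[D]=\{1,\dots,D\}$, $D\ge2$, and correct answer $t$. A *crowd* is a family $(P_a)_{a\in[D]}$ of distributions on an arbitrary signal space. Given $t$, the workers receive independent private signals with law $P_t$. A signal may include the worker's type, so a crowd may mix experts, spammers and workers with different confusion patterns.

Put $\nu=\sum_aP_a$ and $\pi_a=dP_a/d\nu$. Then $\nu$ has total mass $D$, and $\pi=(\pi_a)_a$ is the worker's posterior under the uniform prior. The crowd has *quality at least* $\Delta\in(0,1]$ if

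$$
H^2(P_a,P_b)=1-\int\sqrt{\pi_a\pi_b}\,d\nu\ \ge\ \Delta\qquad\text{for all }a\ne b. \tag{2}
$$

An oracle that knows the crowd and sees $l$ signals errs with probability at most $(D-1)e^{-l\Delta}$, by the Bhattacharyya bound. It needs $\Omega(1/\Delta)$ signals if some pair attains equality in (2).

The requester sees only ballots. An *$R$-round protocol with budget $l$* sends queries to at most $l$ workers in $R$ batches, one query per worker, and then outputs an answer $\hat t$. The size and the queries of a batch may depend on the earlier batches and on the requester's randomness. We write $l^*(D,K,R,\Delta)$ for the smallest budget of a protocol with $\mathbb P(\hat t\ne t)\le1/4$ for every $t$ and every crowd of quality at least $\Delta$. Logarithms are natural unless a base is shown.

### 3.2. Worker Model

A query consists of a *menu* $M\subseteq[D]$ and an instruction that maps the worker's signal, possibly at random, to a *ballot* $A\subseteq M$ with $|A|\le K$. The ballot must be *sincere* in the sense of Brams and Fishburn [22]:

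$$
a\in A,\quad b\in M\setminus A\quad\Longrightarrow\quad\pi_a\ge\pi_b. \tag{3}
$$

Thus the worker ticks the top few alternatives on the menu, and the instruction decides where to stop.

We treat $K$ as an upper limit because a prescribed number of ticks cannot work for unknown crowds. The following is a version of an observation of Prelec, Seung and McCoy [23]. It is proved in Appendix A.4.

**Proposition 1.** *Suppose that every query fixes $|A|$ in advance. Whatever the budget and the number of rounds, there are a crowd of quality at least $1/5$ and an answer $t$ for which $\mathbb P(\hat t=t)\le1/D$.*

## 4. Algorithms

The algorithm receives $D,K,R,\Delta$ and a target error $\delta\in(0,1/4]$. It first replaces $R$ by $\min\{R,\,3+\lceil\log_3\log_2D\rceil\}$, which at most doubles $\Phi$. It then sets

$$
\begin{gathered}
\eta=\frac{\Delta^2}{4D},\qquad B=\log(1+1/\eta),\qquad Z=2\log(1+B/\eta),\\
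\Lambda=C_0\log\frac{D}{\delta\Delta},\qquad T=2\Lambda\Phi,\qquad n=\frac{6400\,BZ\Lambda T}{\Delta}.
\end{gathered} \tag{4}
$$

Here $C_0$ is a sufficiently large absolute constant. In particular, $2\le B\le\Lambda$ and $2\le Z\le\Lambda$.

**Queries.** A worker's *score* for alternative $a$ is $x_a=\log(\pi_a+\eta)$. Any two scores differ by at most $B$. Each query names a menu $M$ with $|M|\le K$, a *pivot* $c\in[D]$ and a threshold $u$. The pivot need not be on the menu. The worker returns

$$
A=\{a\in M:\ x_a-x_c>u\}. \tag{5}
$$

Apart from the smoothing by $\eta$, the instruction reads: "tick everything that is more than $e^u$ times as likely as $c$." This ballot is sincere. It also maximizes the worker's expected pay if each tick $a$ earns $\mathbb I(t=a)+\eta-e^u(\mathbb I(t=c)+\eta)$ on top of a fixed fee.

**Polls.** The basic step is $\mathrm{Poll}(S,c,\tau)$, where $S\subseteq[D]$ is a set of candidates and $\tau\ge1$ makes the poll cheaper and coarser. Split $S$ into $g=\lceil|S|/K\rceil$ menus of size at most $K$. If $g\tau>TB/\Delta$, the poll is skipped and eliminates nothing. Otherwise, repeat the following $N=\lceil n/(g\tau)\rceil$ times independently.

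1. Draw $u\in[-B,B]$ with density $1/(Z(|u|+\eta))$.
2. Give each of the $g$ menus to a new worker, with pivot $c$ and threshold $u$.
3. For $a,b\in S$, record $W_{ab}=(|u|+\eta)\big(\mathbb I(a\text{ ticked})-\mathbb I(b\text{ ticked})\big)$.

A candidate $b$ is *eliminated* if

$$
\prod_{j=1}^N\big(1+\lambda W^{(j)}_{ab}\big)\ge e^{\Lambda} \tag{6}
$$

for some $a\in S$ and some $\lambda=2^{-i}/(4B)$ with integer $0\le i\le\log_2N$. A poll uses at most $2n/\tau$ workers.

Two combinations of polls are used. In each, the polls run simultaneously, and the *survivors* are the candidates eliminated by none of them.

- $\mathrm{Sweep}(S,\tau)$ runs $\mathrm{Poll}(S,c,\tau)$ for $\lceil\tau\Lambda\rceil$ independent uniform pivots $c\in S$. It uses at most $4\Lambda n$ workers.
- $\mathrm{Reduce}(S,\tau)$ runs $\mathrm{Sweep}(S,\tau)$ together with $\mathrm{Poll}(S,c,1)$ for one arbitrary $c\in S$.

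The schedule is

$$
\tau_k=T^{3^{R-k}},\qquad m_k=T^{(3^{R-k}-1)/2},\qquad 0\le k\le R. \tag{7}
$$

It satisfies $\tau_{k-1}=\tau_k^3$, $m_{k-1}=\tau_km_k$, $\tau_R=T$ and $m_R=1$.

---

**Algorithm 1** Iterative Approval with Pivots

**If $K=D$:** set $S_0=[D]$. In round $k=1,\dots,R$, let $S_k$ be the survivors of $\mathrm{Reduce}(S_{k-1},\tau_k)$.

**If $K<D$ and $R\ge3$:**

- *Round 1.*
  - Let $S_1$ be the common survivors of $\mathrm{Sweep}([D],2^i)$ over all integers $i$ with $1\le2^i<2D$.
  - Let $U$ be the set of values of $\lceil\Lambda D/m_2\rceil$ independent uniform draws from $[D]$. Let $U_1$ be the survivors of $\mathrm{Reduce}(U,\tau_1)$.
- *Round 2.*
  - If $|S_1|>K$, run $\mathrm{Poll}(S_1,c,1)$ for one $c\in S_1$, output a survivor and stop.
  - Otherwise, run $\mathrm{Poll}(S_1,c,1)$ for one $c\in U_1$. If $|U_1|\le\Lambda\tau_2+1$, also run $\mathrm{Poll}(S_1,c,\tau_2)$ for every $c\in U_1$. Let $S_2$ be the common survivors.
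- *Round $k=3,\dots,R$.* Let $S_k$ be the survivors of $\mathrm{Reduce}(S_{k-1},\tau_k)$.

**Output** an element of $S_R$. If any set becomes empty, stop with an arbitrary answer.

---

When $K<D$, the first round has two jobs. The sweeps produce a shortlist $S_1$, and the sample $U$, which fits on one ballot, supplies good pivots for the second round.

## 5. Analysis of Algorithms

### 5.1. Quality of Workers

Fix a crowd of quality at least $\Delta$ and the answer $t$. Let $X_b=x_t-x_b$ and $\mu_b=\mathbb E X_b$, so that $\mu_t=0$. The number $\mu_b$ is a smoothed relative entropy. The upper bound uses the crowd only through the following standard moment estimates, proved in Appendix A.1.

**Lemma 1.** *For every $b\ne t$,*

$$
\Delta\le\mu_b\le B,\qquad \mathbb EX_b^2\le4B\mu_b. \tag{8}
$$

We measure distance from the correct answer by $\rho_b=T\mu_b/\Delta$. Thus $\rho_t=0$, and $T\le\rho_b\le TB/\Delta$ for $b\ne t$. For a set $S$, let $\underline\rho(S)$ and $\bar\rho(S)$ be the minimum and maximum of $\rho$ on $S$. The *best element* of $S$ is the minimizer, with ties broken by index.

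### 5.2. Bounds on the Budget

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $R\ge3$ or $K=D$, Algorithm 1 uses at most $R$ rounds and*

$$
C\,\frac{\Phi}{\Delta}\,\log^6\frac{D}{\delta\Delta}
$$

*workers. It errs with probability at most $\delta$ for every $t$ and every crowd of quality at least $\Delta$. If $R\le2$ and $K\ge2$, a variant has the same guarantee with $\Phi$ replaced by $(D/K)^2\min\{D^2,1/\Delta\}^{1/(3^R-1)}$.*

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $D\ge2$, $1\le K\le D$, $R\ge1$ and $0<\Delta\le1/64$, there is a crowd of quality at least $\Delta$ for which every $R$-round protocol with error at most $1/4$ for each $t$ has budget*

$$
l\ \ge\ \frac{c_0\,\Phi}{\Delta\log D}.
$$

*This holds even if the protocol is designed for that crowd.*

For $\Delta\le1/64$, the two theorems prove (1) whenever $R\ge3$. They also prove it for every $R$ whenever $K\ge\max\{2,\alpha D\}$ for a fixed $\alpha>0$.

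The number 3 has a simple origin. Suppose that the scores of a rival $b$ and of the pivot differ from that of $t$ by about $\varepsilon_b$ and $\varepsilon_c$, with $\varepsilon_b\le\varepsilon_c$. A threshold spread over a range $\varepsilon_c$ falls between $b$ and $t$ with probability about $\varepsilon_b/\varepsilon_c$. When it does, it yields information of order $\varepsilon_b^2$. So $l$ ballots resolve rivals with $\varepsilon_b^3\gtrsim\varepsilon_c/l$, and each round takes a cube root.

### 5.3. Proof of Theorem 1

We first describe what one poll achieves. We then follow an invariant through the rounds, and finally count workers and errors.

**Lemma 2.** *Consider $\mathrm{Poll}(S,c,\tau)$. For $b\ne t$, let $\chi_b=\max\{1,\rho_c/\rho_b\}$. Put $\psi_b=\sqrt{\chi_b}$ if $g=1$, and $\psi_b=\chi_b$ if $g>1$. Except with probability $2DNe^{-\Lambda}$, the best element of $S$ survives, and every $b\in S\setminus\{t\}$ with*

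$$
\rho_b\ge2\underline\rho(S)\qquad\text{and}\qquad\rho_b\ge g\tau\psi_b
$$

*is eliminated. For a skipped poll, both conclusions hold surely.*

The proof is in Appendix A.2.

Call a pivot $c$ of $\mathrm{Sweep}(S,\tau)$ *good* if fewer than $|S|/\tau$ elements $b\in S$ have $\rho_b<\rho_c$. At least a $1/\tau$ fraction of $S$ is good, so a sweep draws no good pivot with probability at most $e^{-\Lambda}$. Similarly, except with probability $e^{-\Lambda}$,

$$
\big|\{b\in[D]:\rho_b<\underline\rho(U)\}\big|<m_2. \tag{9}
$$

Until the last step of the proof, we assume that none of these exceptional events occurs, including those of Lemma 2. In particular, $t$ is never eliminated.

**Lemma 3.** *Let $\tau\ge1$.*

*(i) The survivors $S'$ of $\mathrm{Sweep}(S,\tau)$ satisfy $\bar\rho(S')<\max\{g\tau,2\underline\rho(S)\}$ or $|S'|<|S|/\tau$.*

*(ii) If $|S|\le K$ and $\rho_c\le\tau^3$, the survivors $S'$ of $\mathrm{Poll}(S,c,1)$ satisfy $\bar\rho(S')<\max\{\tau,2\underline\rho(S)\}$.*

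**Proof.** (i) The poll of a good pivot $c$ eliminates every $b$ with $\rho_b\ge\max\{g\tau,2\underline\rho(S),\rho_c\}$, since such a $b$ has $\psi_b=1$. If this maximum equals $\rho_c$, fewer than $|S|/\tau$ candidates survive. Otherwise the first conclusion holds.

(ii) If $\rho_b\ge\tau$, then $\rho_b\ge1$ and $\rho_b^3\ge\rho_c$. Hence $\rho_b\ge\sqrt{\chi_b}=\psi_b$, and Lemma 2 applies. □

**The invariant.** Consider the statement

$$
(I_k):\qquad \bar\rho(S_k)<\tau_k\quad\text{or}\quad|S_k|\le m_k.
$$

It holds for $S_0=[D]$. Indeed, $T^{3^R-1}\ge2\Lambda\min\{D^2,1/\Delta\}$. If the minimum is $D^2$, then $D\le m_0$. Otherwise $\tau_0>TB/\Delta\ge\bar\rho([D])$.

Suppose that $(I_{k-1})$ holds, that $|S_{k-1}|\le K$, and that $S_k$ comes from $\mathrm{Reduce}(S_{k-1},\tau_k)$. Since $t\in S_{k-1}$, we have $\underline\rho(S_{k-1})=0$. If $\bar\rho(S_{k-1})<\tau_k^3$, Lemma 3(ii) gives $(I_k)$. If $|S_{k-1}|\le\tau_km_k$, Lemma 3(i) gives $(I_k)$.

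Finally, $(I_R)$ forces $S_R=\{t\}$, because $m_R=1$ and every wrong alternative has $\rho_b\ge T=\tau_R$. This proves correctness when $K=D$.

**Short ballots.** Let $K<D$ and $R\ge3$.

First suppose that $|S_1|>K$. Take the power of two $\tau$ with $D/|S_1|\le\tau<2D/|S_1|$. At least $|S_1|\ge D/\tau$ candidates survive $\mathrm{Sweep}([D],\tau)$. Lemma 3(i) therefore gives

$$
\bar\rho(S_1)<\lceil D/K\rceil\,\tau\le\frac{4D^2}{K|S_1|}.
$$

The poll of round 2 has $g\le2|S_1|/K\le T$ and $g\rho_c\le8D^2/K^2\le T^2$. Every $b\ne t$ has $\rho_b\ge T$, and hence $\rho_b\ge g\chi_b$. By Lemma 2, only $t$ survives.

Now suppose that $|S_1|\le K$. It suffices to prove $(I_2)$, because the induction above then applies. Since $R\ge3$, we have $m_2\ge T\ge2\Lambda D/K$, so $|U|\le\lceil K/2\rceil\le K$. Write $\rho^*=\underline\rho(U)$.

Apply Lemma 3 to $\mathrm{Reduce}(U,\tau_1)$, using part (ii) if $\bar\rho([D])<\tau_0$ and part (i) if $D\le m_0$. In the latter case,

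$$
|U|/\tau_1\le(\Lambda m_0/m_2+1)/\tau_1\le\Lambda\tau_2+1.
$$

Hence at least one of the following holds.

- $\bar\rho(U_1)<\tau_1$. Lemma 3(ii), applied to $\mathrm{Poll}(S_1,c,1)$, gives $\bar\rho(S_2)<\tau_2$.
- $\bar\rho(U_1)<2\rho^*$. Then $\rho^*>0$. In $\mathrm{Poll}(S_1,c,1)$, every $b$ with $\rho_b\ge\rho^*$ has $\psi_b\le\sqrt2\le T\le\rho_b$ and is eliminated. By (9), $|S_2|<m_2$.
- $|U_1|\le\Lambda\tau_2+1$. The best element of $U$ lies in $U_1$, so it is the pivot of a poll with parameter $\tau_2$. That poll eliminates every $b$ with $\rho_b\ge\max\{\tau_2,\rho^*\}$. So $\bar\rho(S_2)<\tau_2$ or, by (9), $|S_2|<m_2$.

In each case $(I_2)$ holds.

**Budget and error.** On every run, the algorithm performs $O(\log D)$ groups of polls, each using at most $4\Lambda n$ workers. Its budget is therefore $l=O(\Lambda^2n)=O(\Lambda^6\Phi/\Delta)$.

Each poll uses new workers, so Lemma 2 applies conditionally on the earlier rounds and on the chosen sets and pivots. The numbers $N$ sum to at most $l$, and $\Phi\le2D$. The exceptional events thus have total probability at most

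$$
\big(2Dl+O(\Lambda)\big)e^{-\Lambda}=O\big(\Lambda^6D^2\Delta^{-1}e^{-\Lambda}\big).
$$

The implied constant does not depend on $C_0$, so this is at most $\delta$ when $C_0$ is large.

**The variant for $R\le2$.** Partition $[D]$ into at most $4D/K$ blocks of size at most $\lfloor K/2\rfloor$. Run the algorithm for $K=D$, but replace each poll on $S$ by one poll on $S\cap(G\cup G')$ for each pair of blocks $G,G'$, keeping $c$ and $\tau$. All menus now have size at most $K$. The answer $t$ is the best element of every set containing it, and every $b\in S$ shares one of these sets with $t$. So the conclusion of Lemma 2 with $g=1$ still holds for $S$.

The budget and the bound on the error grow by a factor of at most $16(D/K)^2$. The growth of the error is absorbed by enlarging $C_0$. This completes the proof of Theorem 1. □

### 5.4. Proof of Theorem 2

We compare the real run of a protocol with an *ideal run*, in which the signals carry less information about $t$. We then construct one crowd for each term of $\Phi$. The following lemma is proved in Appendix A.3.

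**Lemma 4.** *Let $\zeta$ be a random vector with $\mathbb Ee^{\langle\lambda,\zeta\rangle}\le e^{\sigma^2|\lambda|^2/2}$ for all $\lambda$. If $A$ is a random variable with at most $J$ values, then $\mathbb E\big|\mathbb E[\zeta\mid A]\big|^2\le2\sigma^2\log J$.*

**The comparison.** Fix a query and a reference signal law $Q$. Let $A_L$ denote the law of the ballot when the signal has density $L$ with respect to $Q$. Then $A_L$ has density $\mathbb E_Q[L\mid A]$ with respect to $A_1$. Relative entropy is at most the $\chi^2$ divergence, so for densities $L\ge1/2$ and $L'$,

$$
\mathrm{KL}(A_{L'}\,\|\,A_L)\le2\,\mathbb E_Q\big(\mathbb E_Q[L-L'\mid A]\big)^2. \tag{10}
$$

We will draw $t$ uniformly from a set of alternatives. By averaging, we may fix the requester's randomness so that the real run succeeds with probability at least $3/4$. Suppose that the ideal run has two properties.

- It succeeds with probability at most $1/2$.
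- Given its earlier rounds, the relative entropy of each worker's ideal ballot law with respect to the real one has conditional mean at most $\kappa$.

By the chain rule, the ideal law of $(t,\text{all ballots})$ has relative entropy at most $l\kappa$ with respect to the real law. Their total variation distance is at least $1/4$. Pinsker's inequality gives

$$
l\ge\frac1{8\kappa}. \tag{11}
$$

**A flat crowd.** Let $Q$ be uniform on $Y\in\{\pm1\}^D$, and let $P_a$ have density $1+\varepsilon Y_a$ with $\varepsilon=\sqrt{8\Delta}<1/2$. Any two of these laws are at total variation distance at least $\varepsilon/2$, so $H^2\ge\varepsilon^2/8=\Delta$.

Draw $t$ uniformly from $[D]$, and let all ideal signals have law $Q$. The ideal run succeeds with probability $1/D\le1/2$. There are at most $(eD/K)^K$ ballots. By (10) and Lemma 4 with $\zeta=Y$ and $\sigma=1$, we may take $\kappa=32\Delta K\log(eD/K)/D$. Hence

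$$
l\ge\frac{D}{256\,\Delta K\log(eD/K)}. \tag{12}
$$

**A taxonomic crowd.** The alternatives are now the leaves of a binary identification key in which finer distinctions are harder. Let $h\ge1$ be the largest integer with $2^h\le\min\{D,1/(4\sqrt\Delta)\}$. Identify $2^h$ of the alternatives with the words in $\{\pm1\}^h$, and write $v|i$ for the prefix of length $i$ of a word $v$.

Let $Q$ be the law of independent uniform signs $Y_v$, one for each word $v$ of length less than $h$. Put $\theta_i=2^{h-i+1}\sqrt\Delta$ and $\varepsilon_i=\tanh\theta_i$. For a word $v$ of length $d\le h$, define the density

$$
L_v=\prod_{i=1}^d\big(1+\varepsilon_iv_iY_{v|i-1}\big).
$$

Since $\sum_{i=1}^h\theta_i<1/2$, we have $1/2\le L_v\le2$.

For a leaf $a$, let $P_a=L_aQ$. If two leaves first differ in position $i$, they give one coordinate of $Y$ the opposite means $\pm\varepsilon_i$. As $\theta_h\le1/4$, their distance is

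$$
H^2\ge1-\sqrt{1-\varepsilon_i^2}\ge\varepsilon_h^2/2\ge\theta_h^2/4=\Delta.
$$

For each of the other $D-2^h$ alternatives $b$, let $P_b$ equal $\alpha_bQ$ plus an atom of mass $1-\alpha_b$ at a new signal belonging to $b$ alone. Choose the $\alpha_b\in(0,1/4)$ distinct. Such a law is at distance $H^2\ge1/2$ from all the others, so the crowd has quality at least $\Delta$. We draw $t$ uniformly from the leaves, so the new signals never occur.

The point of the construction is that sincerity compresses a $D$-bit ballot to $O(\log D)$ bits.

**Lemma 5.** *On any fixed menu, at most $D^2+1$ different sincere ballots occur as $Y$ varies.*

**Proof.** For $y=\pm1$ we have $1+\varepsilon_iy=e^{\theta_iy}/\cosh\theta_i$. So the posterior orders the leaves by $\sum_i\theta_ia_iY_{a|i-1}$. Because $\theta_i>\sum_{j>i}\theta_j$, this order is lexicographic: if $a$ and $b$ first differ in position $i$, then $b$ is above $a$ exactly when $b_iY_{a|i-1}=1$. The other alternatives come last, in the fixed order of the $\alpha_b$. There are no ties.

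A sincere ballot is the intersection of the menu with a top segment of this order. A segment ending at a leaf $a$ is determined by $a$ and the $h$ signs $Y_{a|0},\dots,Y_{a|h-1}$. Every other nonempty segment is determined by its last element. The total is at most $4^h+(D-2^h)+1\le D^2+1$. □

**Lemma 6.** *Fix a query and integers $0\le d'\le d<h$. Let $t$ be uniform among the leaves with a given prefix of length $d'$. Then*

$$
\mathbb E_t\,\mathrm{KL}\big(A_{L_{t|d}}\,\|\,A_{L_t}\big)\le48\,\Delta\,2^{\,2(h-d)-(d-d')}\log D .
$$

**Proof.** Let $\zeta_v=L_vY_v$ for words $v$ of length less than $h$. List these words by increasing length. Then $L_v$ is at most $2$ and depends only on earlier signs. Successive conditioning shows that $\zeta$ satisfies the hypothesis of Lemma 4 with $\sigma=2$. Put $z_v=\mathbb E_Q[\zeta_v\mid A]$. Lemmas 4 and 5 give

$$
\mathbb E_Q\sum_vz_v^2\le8\log(D^2+1)\le24\log D.
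$$

Telescoping the product $L_t$ gives

$$
\mathbb E_Q[L_t-L_{t|d}\mid A]=\sum_{i>d}\varepsilon_it_i\,z_{t|i-1}.
$$

For $i>d$, the sign $t_i$ is uniform given $t|i-1$, so the terms are orthogonal when we average over $t$. Moreover, $t|i-1$ equals any given word with probability at most $2^{-(d-d')}$. Therefore

$$
\mathbb E_t\Big(\sum_{i>d}\varepsilon_it_iz_{t|i-1}\Big)^2\le\varepsilon_{d+1}^2\,2^{-(d-d')}\sum_vz_v^2 .
$$

Now use $\varepsilon_{d+1}^2\le4^{h-d}\Delta$ and (10). □

To finish, set

$$
s=\Big\lfloor\frac{2(h-1)}{3^R-1}\Big\rfloor,\qquad d_k=h-1-s\,\frac{3^{R-k}-1}2 .
$$

Then $0\le d_0\le\dots\le d_R=h-1$, and $2(h-d_k)-(d_k-d_{k-1})=2-s$ for $1\le k\le R$.

In the ideal run, the signals of round $k$ have density $L_{t|d_k}$. No signal depends on the last letter of $t$, so this run succeeds with probability at most $1/2$.

The rounds before round $k$ depend on $t$ only through $t|d_{k-1}$. Given that prefix and those rounds, the queries of round $k$ are fixed and the rest of $t$ is uniform. Lemma 6 therefore allows $\kappa=192\cdot2^{-s}\Delta\log D$.

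By the maximality of $h$, we have $4^{h-1}\ge\min\{D^2,1/\Delta\}/256$. Hence

$$
2^s\ge\tfrac12\big(4^{h-1}\big)^{1/(3^R-1)}\ge\tfrac1{32}\min\{D^2,1/\Delta\}^{1/(3^R-1)},
$$

and (11) yields

$$
l\ge\frac{\min\{D^2,1/\Delta\}^{1/(3^R-1)}}{49152\,\Delta\log D}. \tag{13}
$$

Choosing the crowd that gives the larger of (12) and (13) proves Theorem 2. □

### 5.5. Transition in the Ballot Size

For $R\ge3$, the two terms of $\Phi$ are equal at

$$
K^*=D\,\min\{D^2,1/\Delta\}^{-1/(3^R-1)}.
$$

Up to logarithmic factors, the minimax budget is inversely proportional to $K$ below $K^*$ and constant in $K$ above it. Beyond $K^*$, a polynomial saving requires more rounds.

## 6. Examples

### 6.1. Many Alternatives

Take $K=D=\lceil\Delta^{-1/2}\rceil$. Up to logarithms, the minimax budgets are as follows.

| One round | Two rounds | Three rounds | $R$ rounds | Oracle |
|---|---|---|---|---|
| $\Delta^{-3/2}$ | $\Delta^{-9/8}$ | $\Delta^{-27/26}$ | $\Delta^{-3^R/(3^R-1)}$ | $\Delta^{-1}$ |

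Thus $(1+o(1))\log_3\log D$ rounds are necessary and sufficient to match the oracle up to logarithmic factors.

For the taxonomic crowd, a worker's full ranking reveals every sign $Y_v$. One round of $O(\Delta^{-1}\log D)$ rankings therefore suffices for that crowd, whereas one round of approval ballots needs $\Omega(\Delta^{-3/2}/\log D)$ workers. A ranking is only $O(\log D)$ times as long as a ballot.

### 6.2. Interchangeable Distractors

Call a crowd *symmetric* if, under each $P_t$, the law of $\pi$ is invariant under permutations of the wrong alternatives. The model of [1] gives such a crowd when the signal consists of the worker's reliability and response.

**Corollary 1.** *For $\Delta\le1/64$ and all $K$ and $R$, the minimax budget over symmetric crowds is $\tilde\Theta(D/(K\Delta))$.*

**Proof.** The flat crowd is symmetric, so (12) applies. For the upper bound, note that the proof of Lemma 2 is valid for any $T\ge1$ in (4). Take $T=\lceil D/K\rceil$ and run $\mathrm{Poll}([D],c,1)$ with any pivot. By symmetry, all $\rho_b$ with $b\ne t$ are equal. Hence $\psi_b=1$ and $\rho_b\ge T=g$, so only $t$ survives, except with probability at most $\delta$. The poll uses $O(\Lambda^3D/(K\Delta))$ workers. □

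The polynomial cost of having few rounds therefore arises only when some wrong answers are closer to the truth than others.

## 7. Conclusions

We have determined, up to logarithmic factors, how many sincere approval ballots are needed to match direct access to the workers' knowledge. Short ballots cost a factor $D/K$. Few rounds cost a factor $\min\{D^2,1/\Delta\}^{1/(3^R-1)}$. From three rounds on, the total cost is the larger of the two, and not knowing the crowd adds at most logarithmic factors in the worst case.

Our bounds do not match for one or two rounds when $K$ is much smaller than $D$, and we have not optimized the constants or logarithms. The algorithm also relies on workers being able to judge likelihood ratios. Its proof applies to any independent, identically distributed score vectors whose differences are bounded by $B$ and satisfy (8). Whether human judgments meet this condition is an empirical question that we have not tested.

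## Appendix A

### Appendix A.1. Proof of Lemma 1

The bound $\mu_b\le B$ follows from $|X_b|\le B$. By Cauchy–Schwarz, $\int\sqrt{\pi_t}\,d\nu\le\sqrt D$. Therefore

$$
1-\frac{\mu_b}2\le\mathbb Ee^{-X_b/2}=\int\pi_t\sqrt{\frac{\pi_b+\eta}{\pi_t+\eta}}\,d\nu\le\int\sqrt{\pi_t}\,(\sqrt{\pi_b}+\sqrt\eta)\,d\nu\le1-\Delta+\sqrt{\eta D}.
$$

The right side equals $1-\Delta/2$, so $\mu_b\ge\Delta$. In the same way,

$$
\mathbb Ee^{-X_b}\le\int(\pi_b+\eta)\,d\nu=1+\eta D\le1+\mu_b/4.
$$

For $z\le B$ we have $e^{-z}-1+z\ge z^2/(2+B)$. For $z\le0$ this follows from Taylor's theorem. For $z\ge0$ it follows from $e^{-z}\ge(2-z)/(2+z)$, which is the inequality $\tanh(z/2)\le z/2$. Taking expectations at $z=X_b$ gives $\mathbb EX_b^2\le\frac54(2+B)\mu_b\le4B\mu_b$. □

### Appendix A.2. Proof of Lemma 2

If the poll is skipped, no $b$ has $\rho_b\ge g\tau$, and there is nothing to prove. Otherwise, consider one repetition. For $a\in S$, let $y_a=x_a-x_c$ be computed from the scores of the worker whose menu contains $a$. Put

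$$
\xi_a=(|u|+\eta)\big(\mathbb I(u<y_a)-\mathbb I(u<0)\big).
$$

Then $W_{ab}=\xi_a-\xi_b$. Integrating over $u$ gives $\mathbb E\xi_a=\mathbb Ey_a/Z=(\mu_c-\mu_a)/Z$. Hence

$$
\mathbb EW_{ab}=(\mu_b-\mu_a)/Z. \tag{A1}
$$

Also, $|\lambda W_{ab}|\le(B+\eta)/(4B)\le1/2$ for every $\lambda$ in (6).

*Survival.* If $b$ is the best element of $S$, the factors in (6) are independent and positive, and have mean at most $1$ by (A1). By Markov's inequality, each pair $(a,\lambda)$ eliminates $b$ with probability at most $e^{-\Lambda}$. There are at most $DN$ such pairs.

*Second moment.* Now let $a$ be the best element, and let $b$ satisfy the conditions of the lemma. Write $W=W_{ab}$. Since $\mu_a\le\mu_b/2$, we have $\mathbb EW\ge\mu_b/(2Z)$.

For a single worker, put $G=|X_a|+|X_b|+|X_c|+\eta$. Then $G$ bounds both $|x_a-x_c|+\eta$ and $|x_b-x_c|+\eta$. Lemma 1 and $\eta\le\sqrt{B\mu_b}$ give

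$$
\|G\|_2\le7\sqrt{B\mu_b\chi_b},\qquad\|X_a-X_b\|_2\le4\sqrt{B\mu_b}.
$$

The variables $\xi_a$ and $\xi_b$ use the same $u$, so $\xi_a\xi_b\ge0$. Integrating over $u$ shows that $\mathbb E\xi_a^2\le\mathbb E(|y_a|+\eta)^2/(2Z)$, and likewise for $b$. Thus, for any $g$,

$$
\mathbb EW^2\le\mathbb E\xi_a^2+\mathbb E\xi_b^2\le\mathbb EG^2/Z\le49B\mu_b\chi_b/Z.
$$

If $g=1$, the same worker votes on $a$ and $b$, and $W$ vanishes unless $u$ lies between $y_a$ and $y_b$. That interval has length $|X_a-X_b|$, and $|u|+\eta\le G$ on it. By Cauchy–Schwarz,

$$
\mathbb EW^2\le\mathbb E\big[|X_a-X_b|\,G\big]/Z\le28B\mu_b\sqrt{\chi_b}/Z.
$$

In both cases, $\mathbb EW^2\le49B\mu_b\psi_b/Z$.

*Elimination.* By (4) and the hypothesis on $b$,

$$
N\mu_b\ge\frac{n\mu_b}{g\tau}=\frac{6400BZ\Lambda\rho_b}{g\tau}\ge6400BZ\Lambda\psi_b. \tag{A2}
$$

Since $\mu_b\le B$, this implies $N\ge200\psi_b$. So one of the values in (6) satisfies $1/(800B\psi_b)<\lambda\le1/(400B\psi_b)$. Using $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, we obtain

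$$
\mathbb E\frac1{1+\lambda W}\le1-\frac{\lambda\mu_b}{Z}\Big(\frac12-\frac{98}{400}\Big)\le\exp\Big(-\frac{\mu_b}{3200BZ\psi_b}\Big).
$$

By (A2), the reciprocal of the product in (6) has mean at most $e^{-2\Lambda}$. By Markov's inequality, $b$ survives with probability at most $e^{-\Lambda}$. The total failure probability is at most $(DN+D)e^{-\Lambda}\le2DNe^{-\Lambda}$. □

### Appendix A.3. Proof of Lemma 4

Let $\alpha$ be a value of $A$ with probability $q>0$, and let $z=\mathbb E[\zeta\mid A=\alpha]$. Jensen's inequality gives $q\,e^{\langle\lambda,z\rangle}\le e^{\sigma^2|\lambda|^2/2}$. Taking $\lambda=z/\sigma^2$ yields $|z|^2\le2\sigma^2\log(1/q)$. Average over $\alpha$, and use that the entropy of $A$ is at most $\log J$. □

### Appendix A.4. Proof of Proposition 1

For each $a\in[D]$ we build a separate crowd. Its signals are the $D!$ rankings of $[D]$, together with one extra symbol for each $b\ne a$. Let $P_a$ be uniform on the rankings.

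For each ranking $r$, choose weights $w_b(r)$ that decrease strictly along $r$, with $w_a(r)=1$. Take them in $(1,1.1)$ for alternatives above $a$, and in $(0,0.1)$ for alternatives below $a$. For $b\ne a$, let $P_b(r)=w_b(r)/D!$. These masses sum to at most $0.6$, and we put the remaining mass on the symbol of $b$. By Cauchy–Schwarz, the crowd has quality at least $1-\sqrt{0.6}>1/5$.

A worker with signal $r$ ranks the alternatives exactly as $r$ does. So when the crowd built for $a$ has correct answer $a$, the workers' rankings are independent and uniform. A sincere ballot of prescribed size is a function of the ranking. The law of $\hat t$ is therefore the same for all $D$ choices of $a$, and it gives some $a$ probability at most $1/D$. □
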